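# Sharp bounds for the iterates and cluster sets of relaxed hybrid steepest-descent methods in triple hierarchical constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Wong and Yao proved that the relaxed hybrid steepest-descent method for triple-hierarchical constrained optimization has bounded iterates when its step sizes satisfy $\lambda_n\le\alpha_n$. Their convergence theorem also needs a hypothesis on the iterates themselves. This article studies how much can be said without that hypothesis.

First, the iterates are bounded for all problems if and only if an averaged form of $\lambda_n=O(\alpha_n)$ holds. Second, under the step-size conditions of Zeng, Wong and Yao, and the usual condition on fixed points of compositions, the iterates are relatively compact in norm. At most $\exp(M\varepsilon^{-2})$ of their cluster points are mutually more than $\varepsilon$ apart, where $M$ does not depend on the dimension or on the nonexpansive mappings. For every small $\varepsilon$, this order is attained by a problem of finding the solution of a linear program nearest to a given point. For affine fixed point sets, the sharp worst-case order in the exponent is $\varepsilon^{-2/3}$. The results are applied to the constrained generalized pseudoinverse.

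**AMS Subject Classifications:** 49J40; 47H09; 65K05; 41A46.

**Keywords:** triple-hierarchical constrained optimization, relaxed hybrid steepest-descent method, nonexpansive mapping, cluster set, metric entropy, lower bound

## 1 Introduction

For a nonempty closed convex subset $C$ of a real Hilbert space $H$ and an operator $A:H\to H$, write
$$\mathrm{VI}(C,A):=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
The hybrid steepest-descent method of Yamada [1], studied further by Xu and Kim [2], finds the point of this set when $A$ is strongly monotone and Lipschitz continuous and $C$ is the fixed point set of a nonexpansive mapping. Iiduka [3] added a third level. Zeng, Wong and Yao [4] extended his problem and algorithm to finitely many mappings, as follows.

**Problem I** (see [4, Problem II]). The data are

- (i) nonexpansive mappings $T_1,\dots,T_N:H\to H$ with $C:=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$;
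- (ii) an $\alpha$-inverse strongly monotone operator $A_1:H\to H$ with $\mathrm{VI}(C,A_1)\neq\emptyset$;
- (iii) a $\beta$-strongly monotone, $L$-Lipschitz continuous operator $A_2:H\to H$.

One seeks the unique point $x^*$ of $\mathrm{VI}(\mathrm{VI}(C,A_1),A_2)$.

**Algorithm I** (see [4, Algorithm 3.2]). Given $\{\alpha_n\}\subset(0,1]$, $\{\lambda_n\}\subset(0,2\alpha]$, $\mu\in(0,2\beta/L^2)$ and $x_0\in H$, set
$$y_n:=T_{[n+1]}(x_n-\lambda_nA_1x_n),\qquad x_{n+1}:=y_n-\mu\alpha_nA_2y_n,$$
where $[k]\in\{1,\dots,N\}$ is congruent to $k$ modulo $N$.

The following conditions are used in [4]:

- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (C3) $\alpha_n/\alpha_{n+N}\to1$ or $\sum_n|\alpha_{n+N}-\alpha_n|<\infty$;
- (C4) $\lambda_n/\lambda_{n+N}\to1$ or $\sum_n|\lambda_{n+N}-\lambda_n|<\infty$;
- (C5) $\lambda_n\le\alpha_n$ for all $n$;
- (C6) $\mathrm{Fix}(T_{[n+N]}\cdots T_{[n+1]})=C$ for all $n$.

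Condition (C6) is automatic for $N=1$. We have written it in the order in which the algorithm applies the mappings, which is the order needed by the proof in [4].

**Theorem ZWY** (see [4, Theorems 3.1 and 3.2]). Under (C1)–(C6),

- (a) $\{x_n\}$ is bounded;
- (b) $\|x_n-T_{[n+N]}\cdots T_{[n+1]}x_n\|\to0$, so every weak cluster point of $\{x_n\}$ lies in $C$;
- (c) if $\|x_n-y_n\|=o(\lambda_n)$, then $x_n\to x^*$ strongly.

Part (a) removed a boundedness assumption of [3], and it rests on (C5). The hypothesis in (c) concerns the output of the algorithm. We therefore ask how far (C5) can be weakened in (a), and how far (a) and (b) can be strengthened with no hypothesis on the output.

Cianciaruso, Colao, Muglia and Xu [5] showed that a related implicit two-parameter net need not converge. The closest work known to us is the corrected version of Shafiei, Kungurtsev and Marecek [6], on a similar explicit scheme in finite dimension. They prove boundedness when the ratio of the two weights is bounded, and identify the limit when this ratio converges. They also give an unbounded example, in which the middle problem has no solution. Boţ, Chenchene, Csetnek and Hulett [7] obtain boundedness for another hierarchical method from a geometric assumption on the problem. We know of no earlier necessary and sufficient condition for boundedness, or of estimates for the cluster set when $\lambda_n/\alpha_n$ oscillates, as (C1)–(C6) permit.

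Our first result, Theorem 3.1, concerns arbitrary step sizes in $(0,1]$. The iterates are bounded for all problems exactly when
$$\sup_I\ \frac{\sum_{n\in I}\lambda_n}{1+\sum_{n\in I}\alpha_n}<\infty, \tag{1.1}$$
where $I$ runs over the finite intervals of indices. Otherwise there is a counterexample in $\mathbf R^2$.

Our main results, Theorems 3.2 and 3.3, concern the set $\Omega$ of cluster points under (C1)–(C6). The sequence $\{x_n\}$ is relatively compact, so weak and strong cluster points coincide. For $X\subset H$, let $\mathcal H(X,\varepsilon)$ be the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $X$. Say that a problem, together with $\mu$, has *size at most* $\Lambda$ if, for some $\bar x\in C$,
$$\alpha^{-1},\ \beta^{-1},\ L,\ \mu,\ \mu^{-1},\ \|A_1\bar x\|,\ \|A_2\bar x\|\le\Lambda. \tag{1.2}$$
Fix $\Lambda\ge4$. Taking suprema over all spaces, all problems of size at most $\Lambda$ and all step sizes subject to (C1)–(C6), we prove that, as $\varepsilon\to0$,
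$$\sup\mathcal H(\Omega,\varepsilon)\asymp\varepsilon^{-2},\qquad \sup_{C\text{ affine}}\mathcal H(\Omega,\varepsilon)\asymp\varepsilon^{-2/3}. \tag{1.3}$$
For each $N$, one pair of step-size sequences gives all the lower bounds. The first lower bound needs only a projection onto a polyhedron, a constant $A_1$ and a translate of the identity as $A_2$.

Several ideas in the proofs come from other subjects. We compare the iteration with a differential inclusion, as in stochastic approximation [8], and regard $\lambda_n/\alpha_n$ as a control. Compactness of reachable sets of bilinear systems goes back to Ball, Marsden and Slemrod [9], and Shirikyan [10] used the entropy of reachable sets to disprove controllability. Estimate (3.1) is of the type proved by Tanaka [11] for reflection in a convex set.

The exponent $2/3$ is familiar from the entropy of convex hulls of curves; see [12]. We obtain it by Maurey's sampling argument, using a randomized integration scheme as in [13] and the debiasing device of [14]. The polyhedral example builds a binary counter from play operators, whose memory properties are classical in hysteresis theory [15].

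Section 2 collects the tools. Section 3 proves the three theorems, and Section 4 treats the constrained pseudoinverse.

## 2 Preliminaries

Put $F:=\mu A_2$, $\tau:=\mu\beta$ and $t_n:=\sum_{k<n}\alpha_k$. The normal cone to $C$ at $x$ is $N_C(x)$. The letter $M$ denotes positive constants that depend only on $\Lambda$ in (1.2) and may change from line to line.

**Proposition 2.1** (see [1, Lemma 3.1] and [4, Section 3]). The mapping $I-\lambda A_1$ is nonexpansive for $\lambda\in[0,2\alpha]$. There is $\tau_0\in(0,1]$ such that $I-aF$ is $(1-\tau_0a)$-Lipschitz continuous for all $a\in[0,1]$.

A *control* is a measurable function $r:[0,\Theta]\to[0,1]$.

**Proposition 2.2** (see [16, Chapter III]). For each control $r$ and each $x\in C$, there is a unique absolutely continuous $\xi:[0,\Theta]\to C$ such that $\xi(0)=x$ and
$$\nu:=-\dot\xi-F\xi-rA_1\xi\in N_C(\xi)\quad\text{a.e.} \tag{2.1}$$

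We call $\xi$ a *trajectory*. Since $\langle\nu(t),\xi(t')-\xi(t)\rangle\le0$ for $t'$ on both sides of $t$,
$$\langle\nu,\dot\xi\rangle=0,\qquad \|\dot\xi\|^2+\|\nu\|^2=\|F\xi+rA_1\xi\|^2\quad\text{a.e.} \tag{2.2}$$
By monotonicity, two trajectories with the same control satisfy
$$\|\xi(t)-\xi'(t)\|\le e^{-\tau t}\|\xi(0)-\xi'(0)\|. \tag{2.3}$$
Moreover,
$$\tfrac12\tfrac{d}{dt}\|\xi-\bar x\|^2\le-\tau\|\xi-\bar x\|^2+(\|F\bar x\|+\|A_1\bar x\|)\|\xi-\bar x\|.$$
Hence trajectories starting in
$$B:=\{x\in C:\tau\|x-\bar x\|\le\|F\bar x\|+\|A_1\bar x\|\}$$
stay in $B$ and are $M$-Lipschitz continuous.

Let $\mathcal R(x,\Theta)$ be the set of endpoints $\xi(\Theta)$ of all trajectories starting at $x$. The unique point $x^\circ$ of $\mathrm{VI}(C,A_2)$ lies in $B$ and is at rest under the zero control. Thus $\mathcal R(x^\circ,\Theta)$ increases with $\Theta$. Define
$$\mathcal A_0:=\bigcup_{\Theta>0}\mathcal R(x^\circ,\Theta),\qquad \mathcal A:=\overline{\mathcal A_0}.$$
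By (2.3), if a point is at rest under some constant control, then every trajectory starting there lies in $\mathcal A$.

**Lemma 2.1.** Let $\gamma>0$ and $\Theta_0:=\tau^{-1}\log8$. Suppose that $\mathcal H(\mathcal R(x,\Theta_0),\varepsilon)\le c\,\varepsilon^{-\gamma}$ for all $x\in B$ and $\varepsilon>0$. Then
$$\mathcal H(\mathcal A,\varepsilon)\le\frac{2^\gamma c}{1-2^{-\gamma}}\,\varepsilon^{-\gamma}.$$

**Proof.** Cover $\mathcal A_0$ by subsets of diameter at most $2\varepsilon$ and choose a point in each. Every point of $\mathcal A_0$ is reached in time $\Theta_0$ from a point of $\mathcal A_0$. By (2.3), it is within $\varepsilon/4$ of $\mathcal R(x,\Theta_0)$ for one of the chosen points $x$. Therefore
$$\mathcal H(\mathcal A_0,\varepsilon)\le\mathcal H(\mathcal A_0,2\varepsilon)+c(\varepsilon/2)^{-\gamma}.$$
Iterate until the scale exceeds the diameter of $B$. Taking closures does not change $\mathcal H$. ∎

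**Lemma 2.2** (Gilbert–Varshamov bound). There are at least $e^{m/8}$ words in $\{0,1\}^m$, any two of which differ in at least $m/4$ places.

**Proof.** By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Take a maximal separated set. ∎

The last lemma says that a play operator forgets its past once its input has swept the width of the play.

**Lemma 2.3.** Let $\ell>0$, let $f$ be integrable on $[a,b]$, and let $s,p,p^0$ be Lipschitz continuous there, with $p(t),p^0(t)\in[s(t)-\ell,s(t)]$. Suppose that, almost everywhere,
$$\dot p>f\ \Rightarrow\ p=s-\ell,\qquad \dot p<f\ \Rightarrow\ p=s, \tag{2.4}$$
and that $p^0$ satisfies (2.4) with $0$ in place of $f$. If $p(a)=p^0(a)$ or $\max s-\min s\ge\ell$, then
$$|p(b)-p^0(b)|\le\int_a^b|f|.$$

**Proof.** Suppose $p(b)>p^0(b)$; the opposite case is symmetric. Let $a'\ge a$ be minimal such that $p>p^0$ on $(a',b]$. On this interval $p>s-\ell$ and $p^0<s$, so $\dot p\le f$ and $\dot p^0\ge0$. Hence, for all $t,t'\in[a',b]$,
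$$p(b)-p^0(b)\le p(t)-p^0(t')+\int_a^b|f|.$$
If $p(a')=p^0(a')$, take $t=t'=a'$. Otherwise $a'=a$, and we let $t$ minimize $s$ and $t'$ maximize $s$. Then $p(t)-p^0(t')\le s(t)-s(t')+\ell\le0$. ∎

## 3 Boundedness and cluster sets of the relaxed hybrid steepest-descent algorithm

We begin with the exact replacement for (C5) in Theorem ZWY(a).

**Theorem 3.1.** For sequences $\{\alpha_n\},\{\lambda_n\}\subset(0,1]$, the following are equivalent:

- (a) every sequence generated by Algorithm I with these step sizes is bounded;
- (b) this holds whenever $H=\mathbf R^2$, $T_1=\dots=T_N$ is firmly nonexpansive, $A_1$ is constant, $A_2=I$, $\mu=1$ and $x_0=x^*=0$;
- (c) condition (1.1) holds.

**Proof.** Clearly (a) implies (b).

**Step 1.** (c) implies (a). By Proposition 2.1,
$$\|x_{n+1}-\bar x\|\le(1-\tau_0\alpha_n)\|x_n-\bar x\|+M(\lambda_n+\alpha_n),$$
and so
$$\|x_{n+1}-\bar x\|\le\|x_0-\bar x\|+M\sum_{k\le n}(\lambda_k+\alpha_k)e^{-\tau_0(t_{n+1}-t_{k+1})}.$$
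For each integer $j\ge0$, the indices $k$ with $j\le t_{n+1}-t_{k+1}<j+1$ form an interval on which $\sum\alpha_k\le2$. By (1.1), their contribution is $O(e^{-\tau_0j})$, uniformly in $n$. Summing over $j$ gives (a).

**Step 2.** (b) implies (c). Suppose that (1.1) fails. Every interval $I$ splits into at most $1+\sum_{n\in I}\alpha_n$ intervals on which $\sum\alpha_n\le2$. Thus there are intervals $I_m$, $m\ge1$, with
$$\sum_{n\in I_m}\alpha_n\le2,\qquad\sum_{n\in I_m}\lambda_n\ge m^2.$$
Choose $c_j>0$ with $\sum_{j\ge1}c_j=1$ and $\sum_{j>m}c_j\le1/|I_m|$ for all $m$. Define
$$G_j:=\{(a,b):b\le a/j\},\qquad T_i:=\sum_{j\ge1}c_jP_{G_j},\qquad A_1:\equiv(0,-1).$$
This convex combination of projections is firmly nonexpansive, and
$$C=\bigcap_jG_j=\{(a,b):b\le\min(0,a)\}.$$
Hence $\mathrm{VI}(C,A_1)=[0,\infty)\times\{0\}$ and $x^*=0$.

With $z_n:=x_n+(0,\lambda_n)$, we have $P_{G_j}z_n-z_n=\nu_{nj}(1/j,-1)$, where $0\le\nu_{nj}\le\|z_n\|$. Therefore
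$$x_{n+1}-x_n=(0,\lambda_n)+\sum_jc_j\nu_{nj}(1/j,-1)-\alpha_ny_n.$$
Assume that $\{x_n\}$ is bounded. Sum over $I_m$ and put $v_j:=c_j\sum_{n\in I_m}\nu_{nj}$. The two coordinates give
$$\sum_jv_j/j=O(1),\qquad\sum_jv_j\ge m^2-O(1).$$
The first relation implies $\sum_{j\le m}v_j=O(m)$, and the choice of $c_j$ implies $\sum_{j>m}v_j=O(1)$. This contradicts the second relation for large $m$. ∎

Next we strengthen parts (a) and (b) of Theorem ZWY.

**Theorem 3.2.** Assume (C1)–(C6), and let the problem have size at most $\Lambda$. Then:

- (a) $\mathcal A$ is compact, and $\mathcal H(\mathcal A,\varepsilon)\le M\varepsilon^{-2}$ for all $\varepsilon>0$;
- (b) if $C$ is affine, then $\mathcal H(\mathcal A,\varepsilon)\le M\varepsilon^{-2/3}$ for all $\varepsilon>0$;
- (c) $\mathrm{dist}(x_n,\mathcal A)\to0$, so $\{x_n\}$ is relatively compact and $\Omega\subset\mathcal A$.

Furthermore:

- (d) for each $N$ and each $\{\alpha_n\}$ satisfying (C1)–(C3), there is $\{\lambda_n\}$ satisfying (C4) and (C5) such that Algorithm I with these step sizes has $\Omega=\mathcal A$ whenever (C6) holds.

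**Proof.** In Steps 1 and 2, fix $x\in B$ and an integer $m\ge1$, and put $h:=\Theta_0/m$. For a control $r$ on $[0,\Theta_0]$, write
$$R(t):=\int_0^tr,\qquad b_k:=\lfloor R((k+1)h)/h\rfloor-\lfloor R(kh)/h\rfloor\in\{0,1\}\quad(0\le k<m).$$

**Step 1.** Part (a) holds. Let $\xi,\xi'$ start at $x$ with controls $r,r'$. The function $\langle A_1\xi',\xi-\xi'\rangle$ is bounded by $M$ and is $M$-Lipschitz continuous. Monotonicity and integration by parts give
$$\tfrac12\|\xi(\Theta_0)-\xi'(\Theta_0)\|^2\le-\int_0^{\Theta_0}(r-r')\langle A_1\xi',\xi-\xi'\rangle\,dt\le M\|R-R'\|_\infty. \tag{3.1}$$
Controls with the same word $(b_k)$ satisfy $\|R-R'\|_\infty\le2h$. So $\mathcal R(x,\Theta_0)$ is covered by $2^m$ sets of diameter at most $Mm^{-1/2}$. Since $\operatorname{diam}B\le M$, Lemma 2.1 applies with $\gamma=2$. The closed set $\mathcal A$ is totally bounded, hence compact.

**Step 2.** Part (b) holds. Let $C=\bar x+V$, with $V$ a closed subspace. Trajectories starting in $B$ solve
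$$\dot\xi=f(\xi)+rg(\xi),\qquad f:=-P_VFP_B,\quad g:=-P_VA_1P_B.$$
Both $f$ and $g$ are bounded by $M$ and $M$-Lipschitz continuous on $H$. In this step, constants in $O(\cdot)$ depend only on $\Lambda$.

Fix $r$ and its trajectory from $x$. Set
$$\delta_k:=R(kh)-h\lfloor R(kh)/h\rfloor\in[0,h),\qquad \eta_k:=\xi(kh)-\delta_kg(\xi(kh)).$$
Then $\eta_0=x$, and for $t\in[kh,(k+1)h]$,
$$\xi(t)=\eta_k+(t-kh)f(\eta_k)+(R(t)-R(kh)+\delta_k)g(\eta_k)+O(h^2). \tag{3.2}$$
Also,
$$\eta_{k+1}-\eta_k=\int_{kh}^{(k+1)h}(f+rg)(\xi)\,dt+\delta_kg(\xi(kh))-\delta_{k+1}g(\xi((k+1)h)). \tag{3.3}$$
If $\xi$ is replaced by the constant $\eta_k$, the right side of (3.3) becomes $hf(\eta_k)+hb_kg(\eta_k)$.

To express the remainder, define, for $\omega\in[-2,2]^4$,
$$G(y,\omega):=(\omega_3f+\omega_4g)\big(y+h\omega_1f(y)+h\omega_2g(y)\big)-(\omega_3f+\omega_4g)(y).$$
This function is bounded by $Mh$, is $Mh$-Lipschitz in $\omega$, and is $M$-Lipschitz in $y$. By (3.2), each of the three terms in (3.3) contributes to the remainder $h$ times an average of values of $G(\eta_k,\cdot)$, up to $O(h^3)$. Thus there is a probability measure $\pi_k$ on $[-2,2]^4$ such that
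$$\eta_{k+1}=\Psi_k(\eta_k)+O(h^3),\qquad \Psi_k(y):=y+hf(y)+hb_kg(y)+3h\int G(y,\omega)\,d\pi_k(\omega).$$
The mapping $\Psi_k$ is $(1+Mh)$-Lipschitz continuous.

We now replace $\pi_k$ by a sample with a short description. Let $\omega^{(j)}$ be $\omega$ rounded down to the grid $2^{-j}\mathbf Z^4$. Put
$$\Delta_0(y,\omega):=G(y,\omega^{(0)}),\qquad\Delta_j(y,\omega):=G(y,\omega^{(j)})-G(y,\omega^{(j-1)})\quad(j\ge1).$$
Then $G=\sum_j\Delta_j$ and $\|\Delta_j\|\le Mh2^{-j}$. Take mutually independent random variables $Z_k\sim\pi_k$ and $J_k$, with $\mathbb P(J_k=j)=2^{-j-1}$ for $j\ge0$. Define $\hat\eta_0:=x$ and
$$\hat\eta_{k+1}:=\hat\eta_k+hf(\hat\eta_k)+hb_kg(\hat\eta_k)+3h\,2^{J_k+1}\Delta_{J_k}(\hat\eta_k,Z_k).$$
Given the past, $\hat\eta_{k+1}$ has mean $\Psi_k(\hat\eta_k)$ and variance at most $Mh^4$. Consequently,
$$\mathbb E\|\hat\eta_{k+1}-\eta_{k+1}\|^2\le(1+Mh)\,\mathbb E\|\hat\eta_k-\eta_k\|^2+Mh^4,$$
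and $\mathbb E\|\hat\eta_m-\eta_m\|^2\le Mh^3$. Since $\mathbb EJ_k=1$, Markov's inequality provides an outcome with
$$\|\hat\eta_m-\eta_m\|\le Mh^{3/2},\qquad\sum_kJ_k\le3m.$$

The point $\hat\eta_m$ is determined by the list $(b_k,J_k,Z_k^{(J_k)})_{k<m}$, by a rule that does not depend on $r$. The number of such lists with $\sum J_k\le3m$ is at most
$$2^m\binom{4m}{m}5^{4m}2^{12m}\le e^{Mm}.$$
Finally, $\xi(\Theta_0)=\eta_m+\delta_mg(\eta_m)+O(h^2)$ is within $Mh^{3/2}$ of one of the points $\hat\eta_m+(ih/m)g(\hat\eta_m)$, $0\le i\le m$. Hence $\mathcal R(x,\Theta_0)$ is covered by $e^{Mm}$ sets of diameter at most $Mm^{-3/2}$. Apply Lemma 2.1 with $\gamma=2/3$.

**Step 3.** The iterates follow trajectories. Put $r(t):=\lambda_n/\alpha_n$ on $[t_n,t_{n+1})$. Let $\Theta>0$ and $n_j\to\infty$, and suppose that the functions $r_j(t):=r(t_{n_j}-\Theta+t)$ converge weakly in $L^2(0,\Theta)$ to a control $\bar r$. Let $\xi$ be the trajectory from $x^\circ$ with control $\bar r$, and let $\nu$ be as in (2.1). We claim that
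$$\limsup_{j\to\infty}\|x_{n_j}-\xi(\Theta)\|\le e^{-\tau\Theta}\sup_n\|x_n-x^\circ\|. \tag{3.4}$$
The supremum is finite by Theorem ZWY(a). In this step, constants in $O(\cdot)$ may depend on it and on $\Theta$.

Nonexpansiveness of $T_{[n+1]}$, monotonicity of $A_1$, strong monotonicity of $F$ and (C5) give
$$\begin{aligned}(1+2\tau\alpha_n)\|x_{n+1}-c\|^2\le{}&\|x_n-c\|^2-2\lambda_n\langle A_1c,x_n-c\rangle\\&-2\alpha_n\langle Fc,x_{n+1}-c\rangle+O(\alpha_n^2),\end{aligned} \tag{3.5}$$
uniformly for $c$ in a bounded subset of $C$.

The $j$th *window* consists of the indices $n$ for which $s_n:=t_n-t_{n_j}+\Theta$ lies in $[0,\Theta]$. In this window put
$$\xi_n:=\xi(s_n),\qquad d_n:=\|x_n-\xi_n\|^2,\qquad\bar\lambda_n:=\int_{s_n}^{s_{n+1}}\bar r\quad(n<n_j).$$
By (2.1),
$$\xi_n-\xi_{n+1}=\alpha_nF\xi_n+\bar\lambda_nA_1\xi_n+\int_{s_n}^{s_{n+1}}\nu\,dt+O(\alpha_n^2).$$
Combine this with (3.5) for $c=\xi_n$. The terms containing $F$ cancel, leaving
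$$\begin{aligned}(1+2\tau\alpha_n)d_{n+1}\le{}&d_n+2\int_{s_n}^{s_{n+1}}\langle\nu(t),x_{n+1}-\xi(t)\rangle\,dt\\&+2\langle A_1\xi_n,\bar\lambda_n(x_{n+1}-\xi_n)-\lambda_n(x_n-\xi_n)\rangle+O(\alpha_n^2).\end{aligned}$$
Multiply by $e^{2\tau s_n}$ and sum over the indices $n<n_j$ of the window. There $\sum\alpha_n^2\to0$, so
$$e^{2\tau\Theta}d_{n_j}\le\sup_n\|x_n-x^\circ\|^2+2S_j+2S_j'+o(1), \tag{3.6}$$
where, with $v(t):=e^{2\tau t}A_1\xi(t)$,
$$S_j:=\sum_n\int_{s_n}^{s_{n+1}}e^{2\tau t}\langle\nu(t),x_{n+1}-\xi(t)\rangle\,dt,$$
$$S_j':=\sum_n\langle v(s_n),\bar\lambda_n(x_{n+1}-\xi_n)-\lambda_n(x_n-\xi_n)\rangle.$$

All weak cluster points of $\{x_n\}$ lie in $C$, and $\nu(t)\in N_C(\xi(t))$. Hence, for almost every fixed $t$, the integrand of $S_j$ has nonpositive upper limit as $j\to\infty$. It is uniformly bounded, so Fatou's lemma gives $\limsup S_j\le0$.

To prove $S_j'\to0$, approximate $v$ and $\xi$ uniformly by step functions. This is permitted because $\sum(\lambda_n+\bar\lambda_n)\le2\Theta$. It then suffices to show, for fixed $w\in H$ and $c\in C$, that
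$$\sum_{n\in I}(\bar\lambda_n\varphi_{n+1}-\lambda_n\varphi_n)\to0,\qquad\varphi_n:=\langle w,x_n-c\rangle, \tag{3.7}$$
uniformly over intervals $I$ of indices $n<n_j$ in the window. The vectors $w$ with this property form a closed subspace. It contains $(C-C)^\perp$, since for those vectors $\varphi_n\to0$.

It remains to treat $w=c'-c''$ with $c',c''\in C$. By (3.5), the bounded sequences $\|x_n-c'\|^2$ and $\|x_n-c''\|^2$ increase by at most $O(\alpha_n)$ at step $n$. So they have uniformly bounded variation on the windows. The same is true of $\varphi_n$, which is half their difference plus a constant. Weak convergence of $r_j$ implies that the partial sums of $\bar\lambda_n-\lambda_n$ tend to zero uniformly, and $\max\bar\lambda_n\to0$. Summation by parts now gives (3.7). Thus (3.6) implies (3.4).

**Step 4.** Part (c) holds. For each $\Theta$, every sequence of indices tending to infinity has a subsequence to which Step 3 applies. Since $\xi(\Theta)\in\mathcal A$,
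$$\limsup_n\mathrm{dist}(x_n,\mathcal A)\le e^{-\tau\Theta}\sup_n\|x_n-x^\circ\|.$$
Let $\Theta\to\infty$.

**Step 5.** Part (d) holds. For each integer $\Theta\ge1$, choose a countable family of Lipschitz functions $[0,\Theta]\to(0,1]$, equal to $1$ at both ends, that is $L^2$-dense in the set of controls. List all these functions as $\rho_k:[0,\Theta_k]\to(0,1]$, each infinitely often.

Choose a rapidly increasing sequence $n_k$. Let $\rho$ equal the translate of $\rho_k$ on $[t_{n_k}-\Theta_k,t_{n_k}]$, and let $\rho=1$ elsewhere. Set $\lambda_n:=\rho(t_n)\alpha_n$. Because $\alpha_n\to0$, the intervals can be placed so late and so far apart that
$$\frac{\rho(t_{n+N})}{\rho(t_n)}\to1,\qquad\sum_n\alpha_n|\rho(t_{n+N})-\rho(t_n)|<\infty,\qquad r(t)-\rho(t)\to0.$$
Then (C5) holds, and either form of (C3) gives the corresponding form of (C4).

Let $y\in\mathcal A_0$. For every large integer $\Theta$, some control $\bar r$ on $[0,\Theta]$ leads from $x^\circ$ to $y$. By construction, $\bar r$ is a limit as in Step 3. So (3.4), with $\Theta\to\infty$, gives $\liminf_n\|x_n-y\|=0$. Since $\Omega$ is closed, $\mathcal A\subset\Omega$. ∎

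**Remark 3.1.** If, in addition, $\lambda_n/\alpha_n\to\rho$, then (3.4) and (2.3) show that $x_n$ converges strongly to the point of $\mathrm{VI}(C,\mu A_2+\rho A_1)$. This is the analogue of the regime studied in [6].

We now show that both entropy bounds are optimal.

**Theorem 3.3.** Let the step sizes be as in Theorem 3.2(d). There is an absolute constant $c>0$ such that, for every sufficiently small $\varepsilon>0$, there are problems of size at most $4$, satisfying (C6), of the following two kinds.

- (a) The dimension is $O(\varepsilon^{-2})$, every $T_i$ is the projection onto one polyhedron, $A_1\equiv2e$ and $A_2x=x-e$ for a unit vector $e$, and $\mathcal H(\Omega,\varepsilon)\ge c\,\varepsilon^{-2}$.
- (b) The dimension is $O(\varepsilon^{-2/3})$, every $T_i$ is the identity, $A_1$ and $A_2$ are gradients of smooth convex functions, and $\mathcal H(\Omega,\varepsilon)\ge c\,\varepsilon^{-2/3}$.

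**Proof.** In both examples $\mu=1$, and the origin is at rest under the control $r=1/2$. By Theorem 3.2(d), it suffices to find many well-separated endpoints of trajectories starting at $0$. In this proof $M$ and $c$ denote absolute constants.

Steps 1–5 prove (a). The control will drive one coordinate, which drags $D$ others through a counter with $m=2^{D-3}$ positions. At each position an optional detour records one bit in a coordinate of its own.

**Step 1.** The polyhedron. Fix an integer $D\ge4$ and put
$$a_i:=2^{3i/4},\qquad\ell_i:=a_1+\dots+a_i\le Ma_i,\qquad\kappa_i:=2^{-i/4}.$$
Let $W$ be the set of words in $\{0,1\}^D$ that begin with $101$, so $|W|=m$. Let $H$ consist of the vectors $X=(p_0,\dots,p_D,(z_w)_{w\in W})$, with
$$\|X\|^2:=\sum_{i=0}^D\kappa_ip_i^2+\sum_{w\in W}z_w^2.$$
Let $e$ be the unit vector of the coordinate $p_0$. Define affine functions
$$q_i(p):=\frac{p_{i-1}-p_i}{a_i},\qquad d_w(p):=\sum_{i:\,w_i=0}q_i(p)+\sum_{i:\,w_i=1}(1-q_i(p)).$$
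If $q(p)\in[0,1]^D$, then $d_w(p)$ is the $\ell^1$-distance from $q(p)$ to $w$. Also, $|\partial d_w/\partial p_i|\le2/a_i$ for $i\ge1$.

For a small absolute constant $\eta\in(0,1)$, to be fixed in Step 4, let $Q$ be the polyhedron
$$p_0-\ell_i\le p_i\le p_0\quad(1\le i\le D),\qquad z_w\ge\eta\big(\tfrac12-d_w(p)\big)\quad(w\in W). \tag{3.8}$$
It contains $0$. It is invariant under translation along the vector $\mathbf 1$ with all $p_i=1$ and $z=0$, and $\|\mathbf 1\|\le3$. Put
$$h:=\eta^22^{-D},\qquad C:=\{x\in hQ:\langle e,x\rangle\ge-1\}.$$
With the operators in (a), we have $-\mathbf 1\in\mathrm{VI}(C,A_1)$, so this is an instance of Problem I.

In terms of $X(t):=\xi(ht)/h$ and $u(t):=1-2r(ht)$, inclusion (2.1) reads
$$\dot X\in ue-hX-N_Q(X),\qquad X(0)=0, \tag{3.9}$$
as long as $h\|X\|<1$.

**Step 2.** A model path. We describe a path $q$ along the edges of $[0,1]^D$, starting at $0$. It uses two kinds of moves.

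- The move $U_i$ repeatedly raises the first coordinate that is below $1$, until $q_1=\dots=q_i=1$.
- The move $V_i$ repeatedly lowers the first coordinate that is above $0$, until $q_1=\dots=q_i=0$.

A move whose goal already holds is skipped. Along the path put
$$p_i^0:=\sum_{j>i}a_jq_j\quad(0\le i\le D),\qquad s:=p_0^0.$$
Then $q(p^0)=q$ and $s-\ell_i\le p_i^0\le s$ for $i\ge1$. Moreover, $p_i^0$ increases only when $p_i^0=s-\ell_i$, and decreases only when $p_i^0=s$. The *length* of a piece of the path means the total variation of $s$ on it.

Sequences of moves are read from left to right. Let $\Pi_3$ be $U_3$, followed optionally by the *detour* $V_2U_1U_2$. Define
$$\Pi_i:=U_i\,\Pi_{i-1}\,V_i\,\Pi_{i-1}\qquad(4\le i\le D).$$
The model path is $\Pi_D$. It contains $m$ copies of $\Pi_3$, one for each value of $(q_4,\dots,q_D)$, and the option is chosen separately in each copy. The path has three properties.

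(P1) *Each copy of $\Pi_i$ has length at most $M2^i$.* Indeed, $U_i$ and $V_i$ have length at most $\ell_i$, and $\sum_i2^{-i}\ell_i<\infty$.

(P2) *Each $w\in W$ has its own detour, which passes through $w$. Outside that detour, $d_w(p^0)\ge1$.* In a detour the first three coordinates run through $111,011,001,101,111$. Every other move starts with these coordinates at $000$ or $111$, and does not visit $101$. An edge of the cube that does not contain $w$ has $\ell^1$-distance at least $1$ from $w$.

(P3) *There is an absolute constant $M_1$ such that $\max s-\min s\ge\ell_i$ on every piece of length at least $M_12^i$, for $1\le i\le D$.* It suffices to treat $i\ge4$. In a copy of $\Pi_i$, the values of $s$ after $U_i$ and after $V_i$ differ by $\ell_i$. Before the first copy, $s$ is nondecreasing. Between consecutive copies the moves are $V_jU_{j-1}\cdots U_{i+1}$ for some $j>i$, so $s$ changes direction at most once. A piece on which $\max s-\min s<\ell_i$ contains no whole copy of $\Pi_i$. Its length is therefore at most $2M2^i+2\ell_i$.

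**Step 3.** The control. Fix a choice of detours. In (3.9), use $u=1$ for each move $U_i$ and $u=-1$ for each move $V_i$, until $p_0$ reaches the value that $s$ has at the end of the move.

Suppose that $h\|X\|\le1/12$. Normals to $Q$ are orthogonal to $\mathbf 1$, so
$$\langle\dot X,\mathbf 1\rangle=u-h\langle X,\mathbf 1\rangle.$$
Hence $\|\dot X\|\ge1/3-1/12=1/4$. By (2.2), $\|\dot X\|\le2$ and
$$u\dot p_0=\|\dot X\|^2+h\langle X,\dot X\rangle\ge\tfrac1{24}.$$
Thus $p_0$ traces the same zigzag as $s$, with speed between $1/24$ and $2$. Parametrize the model path so that $s(t)=p_0(t)$. By (P1), the elapsed time satisfies
$$ht\le Mh2^D=M\eta^2. \tag{3.10}$$

**Step 4.** The trajectory stays close to the model. Put
$$E:=2\sum_{i=1}^D\frac{|p_i-p_i^0|}{a_i},$$
so that $|d_w(p)-d_w(p^0)|\le E$ for all $w$. Consider an initial time interval on which
$$h\|X\|\le\tfrac1{12},\qquad E\le\tfrac14. \tag{3.11}$$
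By (3.8) and (3.9),
$$\dot z_w=-hz_w+\nu_w,$$
where $\nu_w\ge0$ vanishes unless the constraint on $z_w$ is active. For $i\ge1$, the coordinate $p_i$ satisfies (2.4) with $\ell=\ell_i$ and
$$f=f_i:=-hp_i+\frac{\eta}{\kappa_i}\sum_w\nu_w\frac{\partial d_w}{\partial p_i}.$$

Clearly $z_w\ge0$. Outside the detour through $w$, (P2) gives $d_w(p)\ge3/4$, so $\nu_w=0$ there. At all times $d_w(p)\ge-1/4$, so $z_w$ can increase only when $z_w\le3\eta/4$. Together with (3.10), this gives
$$0\le z_w\le\eta,\qquad\int_0^t\nu_w=z_w(t)+h\int_0^tz_w\le M\eta. \tag{3.12}$$
Since $0\le s\le\ell_D$, we also have $|p_i|\le\ell_D$. Hence
$$h\|X\|\le Mh(a_D+\sqrt m)\le M\eta^2. \tag{3.13}$$

Apply Lemma 2.3 to $p_i$ and $p_i^0$ on $[\max(0,t-24M_12^i),t]$. Its hypothesis holds by (P3), or because $p_i(0)=p_i^0(0)$. Each detour has length $2\ell_2$ and so lasts at least one unit of time. The interval therefore meets at most $M2^i$ detours. By (3.12),
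$$|p_i(t)-p_i^0(t)|\le M2^i\Big(ha_D+\frac{\eta^2}{\kappa_ia_i}\Big).$$
Dividing by $a_i$ and summing, we obtain
$$E\le M\sum_{i=1}^D\big(h2^{3D/4}2^{i/4}+\eta^22^{-i/4}\big)\le M(h2^D+\eta^2)\le M\eta^2. \tag{3.14}$$

Fix $\eta$ so small that the right sides of (3.10), (3.13) and (3.14) are at most $1/24$. This choice does not depend on $D$ or on the detours. By continuity, (3.11) persists until the path is completed.

**Step 5.** The endpoints are separated. If the detour through $w$ is omitted, then $z_w$ stays zero. If it is taken, then $d_w(p)\le1/4$ at the moment when $q=w$, so $z_w\ge\eta/4$ at that moment. By (3.10), $z_w\ge\eta/8$ at the end.

By Lemma 2.2, there are at least $e^{m/8}$ choices of detours, any two of which differ in at least $m/4$ places. The corresponding endpoints $\xi=hX$ have mutual distances at least
$$h\cdot\frac\eta8\cdot\frac{\sqrt m}2=\frac{\eta^3}{128\sqrt m}.$$
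Choose the largest $D$ for which this exceeds $\varepsilon$. Then $m\asymp\varepsilon^{-2}$, which proves (a).

**Step 6.** Part (b) holds. Let $H=\mathbf R\times\mathbf R^m$, with points $(s,z)$. Choose $\zeta\in C_c^\infty(\mathbf R)$ with $\zeta(t)=t$ on $[-1,2]$. Choose a smooth $\phi$ with compact support in $(0,1)$, such that $0\le\phi\le1$ and $\phi(1/2)>0$. Put
$$\psi(s,z):=m^{-2}\sum_{k=1}^m\phi(ms-k+1)\,\zeta(mz_k).$$
The summands have disjoint supports. After multiplying $\phi$ by a small absolute constant, we have $\|\nabla\psi\|,\|\nabla^2\psi\|\le1/10$ for every $m$. Define
$$A_1(s,z):=(2(s+2),0),\qquad A_2(s,z):=(s-2,z)-\nabla\psi(s,z).$$
We may take $\alpha=1/2$, $\beta=9/10$ and $L=11/10$. Then $\mu=1$ is admissible, the size is at most $4$, and $(-2,0)\in\mathrm{VI}(H,A_1)$.

Along trajectories from $0$ we have $0\le z_k\le1/m$, and (2.1) becomes
$$\dot s=2-s+\partial_s\psi-2r(s+2),\qquad\dot z_k=-z_k+m^{-1}\phi(ms-k+1).$$
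For $s\in[0,1]$, any prescribed velocity $\dot s\in[0,1/2]$ is produced by some $r\in[0,1]$.

Given $\sigma\in\{0,1\}^m$, let $s$ cross $[(k-1)/m,k/m]$ during the time interval $[3(k-1)/m,3k/m]$. It moves at speed $1/2$, apart from one pause of duration $1/m$. The pause is at the midpoint if $\sigma_k=1$, and at the right endpoint if $\sigma_k=0$. Then
$$z_k(3)=m^{-1}\int_0^3e^{t-3}\phi(ms(t)-k+1)\,dt$$
depends only on $\sigma_k$. It is larger by at least $e^{-3}\phi(1/2)m^{-2}$ when $\sigma_k=1$. Indeed, the pause contributes at least this amount, and delaying the second half of the crossing only increases the weight $e^{t-3}$.

Lemma 2.2 now gives at least $e^{m/8}$ endpoints at mutual distances at least $cm^{-3/2}$. Choose the largest $m$ for which this exceeds $\varepsilon$. ∎

Theorems 3.2 and 3.3 prove (1.3). The examples depend on $\varepsilon$, but they can be combined into one.

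**Corollary 3.1.** Let the step sizes be as in Theorem 3.2(d). Let $\gamma\in\{2,2/3\}$, and let $\chi$ be a positive function with $\chi(\varepsilon)=o(\varepsilon^{-\gamma})$. Then there is a problem of size at most $4$ in $\ell^2$, satisfying (C6), for which
$$\limsup_{\varepsilon\to0}\frac{\mathcal H(\Omega,\varepsilon)}{\chi(\varepsilon)}=\infty.$$
For $\gamma=2/3$, one can take $T_1=\dots=T_N=I$.

**Proof.** Take the relevant examples $(C^j,A_1^j,A_2^j)$ of Theorem 3.3 at scales $\varepsilon_j\to0$, $j\ge1$. Form the Hilbert direct sum of the sets $2^{-j}C^j$ and of the operators $x\mapsto2^{-j}A_i^j(2^jx)$. Let every $T_i$ be the projection onto the resulting set.

Each $C^j$ contains $0$, we have $\|A_i^j0\|\le4$, and $\mathrm{VI}(C^j,A_1^j)$ contains a point of norm at most $3$. So the sum is an instance of Problem I of size at most $4$. Its origin is at rest under $r=1/2$, and (2.1) splits into components. Therefore
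$$\mathcal H(\Omega,2^{-j}\varepsilon_j)\ge c\,\varepsilon_j^{-\gamma}.$$
Choose $\varepsilon_j$ so small that the right side is at least $j\chi(2^{-j}\varepsilon_j)$. ∎

**Remark 3.2.** We have not decided whether a single problem can attain the orders in (1.3) at all small scales simultaneously.

## 4 Applications to the constrained pseudoinverse

Let $K\subset H$ be nonempty, closed and convex, let $A$ be a nonzero bounded linear operator on $H$, and let $b\in H$. Assume that the set $S_b$ of minimizers of $\|Ax-b\|$ over $K$ is nonempty. For $0<\lambda<2\|A\|^{-2}$, the mapping
$$Tx:=P_K\big(x-\lambda A^*(Ax-b)\big)$$
is nonexpansive and $\mathrm{Fix}(T)=S_b$ [2, Lemma 4.1].

Let $\theta$ be a differentiable function whose gradient is strongly monotone and Lipschitz continuous. Theorem 4.1 of [4] applies Algorithm I with $N=1$, this mapping $T$ and $A_2=\theta'$. Without its hypothesis $\|x_n-y_n\|=o(\lambda_n)$, we obtain the following.

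**Theorem 4.1.** In this setting, assume $\mathrm{VI}(S_b,A_1)\ne\emptyset$ and (C1)–(C5), and let the size be at most $\Lambda$. Then $\{x_n\}$ is relatively compact, and:

- (a) $\mathcal H(\Omega,\varepsilon)\le M\varepsilon^{-2}$;
- (b) if $K=H$, then $\mathcal H(\Omega,\varepsilon)\le M\varepsilon^{-2/3}$;
- (c) if $K=H$ and both $A_1$ and $\theta'$ are affine, then $\mathcal H(\Omega,\varepsilon)=O(\varepsilon^{-\gamma})$ for every $\gamma>0$.

For $\Lambda\ge4$, the worst-case orders in (a) and (b) are optimal. In (a) this is so even for polyhedral $K$, constant $A_1$ and $\theta(x)=\frac12\|x\|^2$.

**Proof.** Relative compactness and parts (a) and (b) follow from Theorem 3.2, because $S_b$ is affine when $K=H$.

In case (c), the vector $Y:=(\xi-\bar x,1)\in H\times\mathbf R$ solves a linear equation
$$\dot Y=(B_0+rB_1)Y,\qquad\|B_0\|,\|B_1\|\le M.$$
Fix $\xi(0)=x\in B$, and truncate the Picard series for $Y(\Theta_0)$ after order $k$. The error is at most $M^{k+1}/(k+1)!$. The truncated sum lies in a ball of radius $M$ in a subspace of dimension less than $2^{k+1}$, and this subspace does not depend on $r$. An error of $\varepsilon/4$ is achieved with $k=o(\log(1/\varepsilon))$. So, uniformly in $x\in B$,
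$$\mathcal H(\mathcal R(x,\Theta_0),\varepsilon)\le2^{k+1}\log(M/\varepsilon)=O(\varepsilon^{-\gamma})$$
as $\varepsilon\to0$. Lemma 2.1 and Theorem 3.2(c) give (c).

For optimality, add one real coordinate $t$ to an example from Theorem 3.3. Take $K=C\times\mathbf R$, $A(x,t)=(0,t)$, $b=0$ and $\lambda=1$, so that $T(x,t)=(P_Cx,0)$. Extend $A_1$ by zero, and add $t^2/2$ to the potential of $A_2$. The iterates started at $t=0$ are those of the original example. In the polyhedral case, moving the origin to $(e,0)$ turns $\theta$ into $\frac12\|\cdot\|^2$. ∎
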